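\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\lev}{\mathrm{lev}}
\begin{document}

\title{Uniform Sampling for Euclidean $k$-Center Clustering with Outliers: Below Factor 4 in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A large dataset with outliers is often clustered by looking only at a small uniform sample. Ding, Huang, and Yu justified this practice for ``significant'' instances, in which no optimal cluster is small. For $k$-center clustering with exactly $z$ discarded points, they obtained ratio $4$ with $k+O(\log k)$ centers. When every cluster has more than $z$ points, they obtained ratio $c+2$ with $k$ centers, where $c$ is the ratio of the solver run on the sample. The best known polynomial time solver has $c=2$, so both guarantees stop at $4$. In this paper, we reduce both ratios to $3.93$ in Euclidean space of any dimension. The sample size and the number of extra centers keep their previous orders, and exactly $z$ points are discarded. The running time is independent of the input size, and it is polynomial for every fixed degree of significance. Our main tool is a local search that covers a whole ball around each sampled point, and allows two centers to share one ball. We also show that the geometry is necessary. With up to $3k/2$ centers and a sub-linear number of queries, no algorithm has ratio below $4$ in general metrics, or below $3$ in Euclidean space.
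\end{abstract}

\section{Introduction}
\label{sec-intro}

Center-based clustering summarizes a dataset by a few representative points. In the $k$-center problem, the quality of the summary is the largest distance from a data point to its nearest representative. The classical algorithms of Gonzalez~\cite{G85} and of Hochbaum and Shmoys~\cite{HS85} have approximation ratio $2$. No better polynomial time ratio is known in Euclidean space of arbitrary dimension, and ratio $1.82$ is NP-hard already in the plane~\cite{FG88}.

A single corrupted point can determine the $k$-center cost, so one usually permits $z$ outliers to be discarded. For this version, Charikar {\em et al.}~\cite{CKMN01} gave a $3$-approximation. Chakrabarty, Goyal, and Krishnaswamy~\cite{CGK16} achieved ratio $2$ when the centers are input points. Chakrabarty, Negahbani, and Sarkar~\cite{CNS22} achieved ratio $2$ when the centers may lie anywhere in the space, which includes the Euclidean problem. All these algorithms read the entire input.

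\subsection{Previous Sampling Methods and Our Main Results}
\label{sec-results}

Let $n$ be the number of points and $D$ the dimension. Most analyses of \textbf{uniform sampling} for this problem need a sample whose size grows with $n/z$, and they discard more than $z$ points~\cite{COP03,HJLW18,DYW19,D23}. Ding, Huang, and Yu~\cite{DHY19} avoided both losses for $(\epsilon_1,\epsilon_2)$-significant instances, where every optimal cluster has at least $\epsilon_1n/k$ points and $z=\epsilon_2n/k$. Their Theorem~1 gives ratio $4$ with $k+O(\log k)$ centers if $\epsilon_1/\epsilon_2=\Omega(1)$. Their Theorem~2 gives ratio $c+2$ with $k$ centers if $\epsilon_1/\epsilon_2>1$, by running a $c$-approximation algorithm on the sample. The later paper of Huang, Liu, and Ding~\cite{HLD21} has the same ratios, and we know of no published improvement in this setting.

Lower bounds on the cluster sizes have also been used for sampling in $k$-median clustering without outliers~\cite{MOP04,HJL23}. Recently, Jiang and Zhou~\cite{JZ26} used such a bound to analyze outlier removal by nearest neighbor distances; their algorithms read all $n$ points.

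\medskip
\textbf{The barrier at 4.} An unsampled inlier can be at distance $2r_{opt}$ from the sampled points of its cluster, where $r_{opt}$ is the optimal radius. Those points can in turn be at distance $c\,r_{opt}$ from the computed centers. To bring the sum below $4r_{opt}$, one needs $c<2$. This is possible in time exponential in $k$~\cite{BHI02}, but doing it in polynomial time would improve the classical ratio for Euclidean $k$-center itself. Moreover, if the solver picks its centers among the sampled points, then $c\geq\sqrt{2+\sqrt3}$ unless $\mathrm P=\mathrm{NP}$, by a result of Mentzer (see~\cite{C21}). For such solvers the bound $c+2$ always exceeds $3.931$.

\medskip
\textbf{Our contributions.} We bound the distance from an unsampled point to the centers directly, instead of adding the two distances. \textbf{This yields ratio $3.93$ in polynomial time, in every dimension, in both settings of~\cite{DHY19}.} The table compares the polynomial time guarantees, with $\epsilon_1/\epsilon_2$ and the success probability treated as constants. Exactly $z$ points are discarded in every case.

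\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
Assumption & Centers & Sample size & Previous ratio & Our ratio\\
\hline
$\epsilon_1/\epsilon_2=\Omega(1)$ & $k+O(\log k)$ & $O(\frac{k}{\epsilon_1}\log k)$ & $4$ \cite{DHY19} & $3.93$ (Theorem~\ref{the-1})\\
$\epsilon_1/\epsilon_2>1$ & $k$ & $O(\frac{k}{\epsilon_1}\log k)$ & $4$ \cite{DHY19,CNS22} & $3.93$ (Theorem~\ref{the-2})\\
\hline
\end{tabular}
\end{center}

Both results rest on a covering theorem (Theorem~\ref{the-cover}). Given a point set $T$ and an integer $K$, it finds a value $r$ no larger than the optimal $K$-center radius of $T$. It also finds $K$ balls of radius $3.93r$ whose union contains every point of the space within distance $2r$ of $T$. To return exactly $k$ centers, we apply this theorem to many random subsets of one sample and keep the output with the smallest $r$. This selection does not read the input again, and it achieves any desired success probability. In~\cite{DHY19}, the success probability with $k$ centers is guaranteed only up to $(1-\epsilon_2/\epsilon_1)^2$, and raising it takes a pass over all the points.

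The numerical gain is modest, but it crosses a real threshold. Theorem~\ref{the-lower} shows that $4$ is the best ratio attainable with sub-linearly many queries in general metrics. In Euclidean space it gives the lower bound $3$, and we do not close the gap between $3$ and $3.93$. We also do not treat the $k$-median/means results of~\cite{DHY19}.

Several ingredients come from earlier work. The significance criterion, the idea of hitting every optimal cluster, and the use of extra centers for sampled outliers are from~\cite{DHY19}. Certifying a radius by well separated points goes back to~\cite{G85,HS85}, and exchanging one chosen element for two is standard in local search for packing problems~\cite{HS89}. Euclidean geometry was used to beat a metric threshold for the related $k$-supplier problem by Nagarajan {\em et al.}~\cite{NSS20}, through a different argument. Ahn {\em et al.}~\cite{AKK12} studied covering a union of planar disks jointly by two disks.

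\subsection{Preliminaries}
\label{sec-pre}

The input $P$ consists of $n$ points in $\mathbb R^D$, possibly with repetitions. We write $\Ball(p,r)$ for the closed ball with center $p$ and radius $r$. We let $\dist(p,H)=\min_{h\in H}\|p-h\|$, with $\dist(p,\emptyset)=\infty$. Running times count arithmetic operations on real numbers.

\begin{definition}[$k$-Center Clustering with Outliers]
Given $P$ and positive integers $k$ and $z<n$, find a set $H\subset\mathbb R^D$ of $k$ centers minimizing
\[
\Delta^{-z}_\infty(P,H)=\min_{P'\subset P,\ |P'|=n-z}\ \max_{p\in P'}\dist(p,H).
\]
\end{definition}

We fix an optimal solution, with cost $r_{opt}$ and clusters $C_1^*,\dots,C_k^*$. Each cluster lies in a ball of radius $r_{opt}$. The union $P_{opt}$ of the clusters has $n-z$ points, and the remaining points are the outliers.

\begin{definition}[Significant Instance~\cite{DHY19}]
The instance is $(\epsilon_1,\epsilon_2)$-significant if $z=\frac{\epsilon_2}{k}n$ and $|C_j^*|\geq\frac{\epsilon_1}{k}n$ for every $j$.
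\end{definition}

A uniform sample is drawn independently with replacement, and its elements are counted with multiplicity. For a finite set $T$, we denote by $r^*(T,K)$ the smallest radius with which $K$ balls can cover $T$.

Section~\ref{sec-imp} collects the probabilistic facts that we need. Section~\ref{sec-kcenter} presents the two sampling algorithms, and Section~\ref{sec-cover} proves the covering theorem behind them. Section~\ref{sec-example} gives the lower bounds.

\section{Samples from a Significant Instance}
\label{sec-imp}

In this section $P$ is $(\epsilon_1,\epsilon_2)$-significant, $S$ is a uniform sample of $P$, and $\eta\in(0,1)$. The first two lemmas are routine variants of Lemmas~1 and~2 of~\cite{DHY19}.

\begin{lemma}
\label{lem-small}
Let $|S|\geq\frac{k}{\epsilon_1}\ln\frac{2k}{\eta}$ and $k'=\big\lfloor(\frac{\epsilon_2}{k}|S|+\ln\frac2\eta)/\ln2\big\rfloor$. With probability at least $1-\eta$, $S$ meets every $C_j^*$ and contains at most $k'$ outliers.
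\end{lemma}
\begin{proof}
Some cluster is missed with probability at most $ke^{-\epsilon_1|S|/k}\leq\eta/2$. The number $Z$ of sampled outliers satisfies $\mathbf E[2^Z]=(1+\epsilon_2/k)^{|S|}\leq e^{\epsilon_2|S|/k}$. Hence $\Pr[Z\geq k'+1]\leq e^{\epsilon_2|S|/k}2^{-(k'+1)}\leq\eta/2$.
\qed
\end{proof}

\begin{lemma}
\label{lem-large}
Suppose $\gamma=1-\epsilon_2/\epsilon_1>0$ and $|S|\geq\frac{32k}{\gamma^2\epsilon_1}\ln\frac{6k}{\eta}$, and let $\mu=\frac{\epsilon_1}{k}|S|$. With probability at least $1-\eta/3$, $S$ contains at least $(1-\frac\gamma4)\mu$ elements of every $C_j^*$ and at most $(1-\frac{3\gamma}4)\mu$ outliers.
\end{lemma}
\begin{proof}
We use two standard bounds for a binomial variable $X$ with mean $\nu$~\cite{BLM13}:
\[
\Pr[X\leq(1-\xi)\nu]\leq e^{-\xi^2\nu/2},\qquad \Pr[X\geq\nu+t]\leq e^{-t^2/(2\nu+2t/3)}.
\]
The count of each cluster has mean at least $\mu$, and we take $\xi=\gamma/4$. The count of outliers has mean $\nu=(1-\gamma)\mu$, and we take $t=\gamma\mu/4$, so that $2\nu+2t/3\leq2\mu$. Each of the $k+1$ failure events thus has probability at most $e^{-\gamma^2\mu/32}\leq\frac{\eta}{6k}$.
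\qed
\end{proof}

If the outliers are fewer than the elements of any cluster, random deletion is much more likely to erase all of them than to erase a cluster. A \emph{$q$-thinning} of $S$ is obtained by deleting each element independently with probability $q$.

\begin{lemma}
\label{lem-thin}
Fix $S$ with at least $m$ elements of every $C_j^*$ and at most $z'<m$ outliers. Let
\[
\Lambda=\ln\tfrac3\eta,\qquad W=\tfrac{6k\Lambda}{\eta},\qquad q=W^{-1/(m-z')},\qquad N=\lceil\Lambda q^{-z'}\rceil.
\]
Take $N$ independent $q$-thinnings of $S$. With probability at least $1-2\eta/3$, each of them meets every $C_j^*$, and at least one of them contains no outlier.
\end{lemma}
\begin{proof}
A thinning has no outlier with probability at least $q^{z'}$. So all $N$ thinnings contain outliers with probability at most $e^{-Nq^{z'}}\leq\eta/3$. A thinning misses a given cluster with probability at most $q^m$. Since $\Lambda>1$, we have $N\leq2\Lambda q^{-z'}$. The probability that some thinning misses some cluster is therefore at most $Nkq^m\leq2\Lambda k/W=\eta/3$.
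\qed
\end{proof}

\section{Uniform Sampling for Euclidean $k$-Center Clustering with Outliers}
\label{sec-kcenter}

Our algorithms solve the following covering problem on the sample.

\begin{definition}[Thick Cover]
A pair $(H,r)$ with $r\geq0$ is a thick cover of $T\subset\mathbb R^D$ if
\[
\bigcup_{p\in T}\Ball(p,2r)\ \subseteq\ \bigcup_{h\in H}\Ball(h,3.93r).
\]
\end{definition}

Section~\ref{sec-cover} gives a deterministic procedure $\textsc{Cover}(T,K)$ that returns a thick cover $(H,r)$ of $T$ with $|H|\leq K$ and $r\leq r^*(T,K)$. Its running time is $O\big(|T|^2(D+K^3\log|T|)\big)$; see Theorem~\ref{the-cover}. Algorithms~\ref{alg-1} and~\ref{alg-2} use it as a subroutine.

\begin{algorithm}[ht]
\caption{\textsc{Thick Cover Sampling I}}
\label{alg-1}
\textbf{Input:} An $(\epsilon_1,\epsilon_2)$-significant instance $P\subset\mathbb R^D$; $\eta\in(0,1)$.
\begin{enumerate}
\item Draw a uniform sample $S$ of size $\lceil\frac{k}{\epsilon_1}\ln\frac{2k}{\eta}\rceil$.
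\item With $k'$ as in Lemma~\ref{lem-small}, compute $(H,r)=\textsc{Cover}(S,k+k')$.
\end{enumerate}
\textbf{Output} $H$.
\end{algorithm}

\begin{lemma}
\label{lem-transfer}
Suppose $T$ meets every $C_j^*$, and $(H,r)$ is a thick cover of $T$ with $r\leq r_{opt}$. Then $\Delta^{-z}_\infty(P,H)\leq3.93\,r_{opt}$.
\end{lemma}
\begin{proof}
Take $y\in C_j^*$ and $p\in T\cap C_j^*$, so that $\|y-p\|\leq2r_{opt}$. The segment from $p$ to $y$ contains a point $x$ with $\|x-p\|\leq2r$ and $\|y-x\|\leq2(r_{opt}-r)$. Thus
\[
\dist(y,H)\leq3.93r+2(r_{opt}-r)\leq3.93\,r_{opt}.
\]
This holds for all $n-z$ points of $P_{opt}$.
\qed
\end{proof}

\begin{theorem}
\label{the-1}
Algorithm~\ref{alg-1} returns at most $k+k'$ centers, where $k'=O\big((1+\frac{\epsilon_2}{\epsilon_1})\log\frac{2k}{\eta}\big)$. With probability at least $1-\eta$, they satisfy $\Delta^{-z}_\infty(P,H)\leq3.93\,r_{opt}$. The running time is $O\big(|S|^2(D+(k+k')^3\log|S|)\big)$.
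\end{theorem}

\begin{remark}
The proof only needs $S$ to meet every cluster and to contain at most $k'$ outliers. Theorem~1 of~\cite{DHY19} relies on the same two events. One may therefore keep the exact sample size and number of centers of that theorem, and still replace its ratio $4$ by $3.93$. The price is a larger polynomial running time on the sample.
\end{remark}

\begin{proof}(\textbf{of Theorem~\ref{the-1}})
The bound on $k'$ follows from its definition and $\epsilon_2/k<1$. Assume the event of Lemma~\ref{lem-small}. The $k$ optimal balls, together with one ball for each sampled outlier, cover $S$. Hence $r\leq r^*(S,k+k')\leq r_{opt}$, and Lemma~\ref{lem-transfer} applies. The running time is that of one call to \textsc{Cover}.
\qed
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{Thick Cover Sampling II}}
\label{alg-2}
\textbf{Input:} An $(\epsilon_1,\epsilon_2)$-significant instance $P\subset\mathbb R^D$ with $\gamma=1-\epsilon_2/\epsilon_1>0$; $\eta\in(0,1)$.
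\begin{enumerate}
\item Draw a uniform sample $S$ of size $\lceil\frac{32k}{\gamma^2\epsilon_1}\ln\frac{6k}{\eta}\rceil$.
\item Set $\mu=\frac{\epsilon_1}{k}|S|$, $m=(1-\frac\gamma4)\mu$, and $z'=(1-\frac{3\gamma}4)\mu$. Define $q$ and $N$ as in Lemma~\ref{lem-thin}.
\item Take independent $q$-thinnings $T_1,\dots,T_N$ of $S$. If one of them is empty, stop and output any $k$ points. Otherwise compute $(H_l,r_l)=\textsc{Cover}(T_l,k)$ for $1\leq l\leq N$.
\end{enumerate}
\textbf{Output} $H$, the set $H_l$ with the smallest $r_l$, padded to $k$ centers if necessary.
\end{algorithm}

\begin{theorem}
\label{the-2}
Suppose $\epsilon_1/\epsilon_2>1$. With probability at least $1-\eta$, Algorithm~\ref{alg-2} returns $k$ centers satisfying $\Delta^{-z}_\infty(P,H)\leq3.93\,r_{opt}$. It reads $|S|=O\big(\frac{k}{\gamma^2\epsilon_1}\log\frac{2k}{\eta}\big)$ input points and runs in time $O\big(N|S|^2(D+k^3\log|S|)\big)$, where
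\[
N=\Big\lceil\ln\tfrac3\eta\cdot\big(\tfrac{6k}{\eta}\ln\tfrac3\eta\big)^{2/\gamma-3/2}\Big\rceil.
\]
\end{theorem}

\begin{remark}
\textbf{(i)} For each fixed ratio $\epsilon_1/\epsilon_2>1$, the running time is polynomial in $k$, $1/\epsilon_1$, and $1/\eta$, linear in $D$, and independent of $n$. The exponent in $N$ is $7/6$ when $\epsilon_1/\epsilon_2=4$. Unlike in~\cite{DHY19}, the degree of the polynomial grows as the ratio tends to $1$.
\textbf{(ii)} Theorem~2 of~\cite{DHY19} takes $\frac{3k}{\delta^2\epsilon_1}\log\frac{2k}{\eta}$ samples and assumes $\epsilon_2/\epsilon_1<\eta(1-\delta)$. This assumption implies $\gamma>\delta$. So whenever that theorem applies, our sample is at most a constant times as large.
\end{remark}

\begin{proof}(\textbf{of Theorem~\ref{the-2}})
The events of Lemmas~\ref{lem-large} and~\ref{lem-thin} hold together with probability at least $1-\eta$; assume that they do. Some $T_l$ has no outlier, so $r_l\leq r^*(T_l,k)\leq r_{opt}$. The index $l^*$ selected by the algorithm therefore has $r_{l^*}\leq r_{opt}$. The set $T_{l^*}$ may contain outliers, but it meets every cluster, which is all that Lemma~\ref{lem-transfer} requires. Finally, $z'/(m-z')=2/\gamma-3/2$, which gives the stated value of $N$.
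\qed
\end{proof}

\section{Computing a Thick Cover}
\label{sec-cover}

\textbf{High-level idea.} Scale the space so that $r=1$. Choose a maximal set of points of $T$ with pairwise distances greater than $2$, and call them \emph{anchors}. Every $p\in T$ is within distance $2$ of an anchor, so balls of radius $4$ around the anchors cover $\Ball(p,2)$. We gain over this bound in two ways.

Suppose first that $p$ is within distance $2$ of two anchors. The anchors are far from each other, so no point of $\Ball(p,2)$ can lie directly opposite to both. Together they cover $\Ball(p,2)$ with radius $\sqrt6+\sqrt2<3.864$, although neither may do so alone. Suppose next that $p$ is \emph{private}, that is, within distance $2$ of only one anchor. A local search ensures that the private points of an anchor have diameter at most $2$, so they lie in a ball of radius $\sqrt2$. A short step toward the center of that ball lowers the distance bound for all of them at once. The slack in the first case pays for this step, and we already get a ratio below $4$.

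To reach $3.93$, we let the step length depend on how isolated the anchor is. An isolated anchor has more slack in the first case and can take a longer step. For an anchor that is not isolated, the local search ensures that its private points are not isolated either. Each of them then has a second anchor nearby, which covers part of its ball.

\medskip
We use the following constants:
\[
(L_0,L_1,L_2)=(2,\ 2.14,\ 2.22),\qquad(\delta_0,\delta_1,\delta_2)=(0.066,\ 0.088,\ 0.101).
\]

\begin{definition}[Private Sets and Levels]
\label{def-level}
A nonempty set $A\subseteq T$ is separated if its pairwise distances exceed $2$. The private set of an anchor $a\in A$ is
\[
Q_a=\{p\in T\mid\dist(p,A\setminus\{a\})>2\};
\]
note that $a\in Q_a$. For $p\in Q_a$, let $\lev_a(p)$ be the largest $i\in\{0,1,2\}$ with $\dist(p,A\setminus\{a\})>L_i$. The level of $a$ is $\ell(a)=\lev_a(a)$.
\end{definition}

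By this definition, any two distinct anchors satisfy
\begin{equation}
\|a-b\|>L_{\max\{\ell(a),\ell(b)\}}.\label{for-sep}
\end{equation}

Algorithm~\ref{alg-test} tests one value $r>0$. The procedure $\textsc{Cover}(T,K)$ searches for $r$ as follows. It first removes repeated points, and returns $(T,0)$ if at most $K$ points remain. Otherwise, let $0=t_0<t_1<\dots<t_J$ be the distinct values of $\|p-p'\|/2$ for $p,p'\in T$. We regard $t_0$ as rejected. The value $t_J$ is accepted, because no two points are more than $2t_J$ apart. A binary search that maintains a rejected lower end and an accepted upper end finds an index $i$ with $t_{i-1}$ rejected and $t_i$ accepted. The procedure returns the pair produced for $t_i$.

\begin{algorithm}[ht]
\caption{\textsc{Test}$(T,K,r)$}
\label{alg-test}
\textbf{Input:} A finite set $T\subset\mathbb R^D$, an integer $K\geq1$, and $r>0$. Lengths below are in units of $r$.
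\begin{enumerate}
\item Let $A$ consist of one point of $T$.
\item Apply the following moves as long as one is available. If $|A|$ reaches $K+1$, stop and reject $r$.
\begin{itemize}
\item \emph{Split:} if $p,p'\in Q_a$ and $\|p-p'\|>2$, replace $a$ by $p$ and $p'$.
\item \emph{Spread:} if $p\in Q_a$ and $\lev_a(p)>\ell(a)$, replace $a$ by $p$.
\end{itemize}
\item For each $a\in A$, find $c_a$ with $Q_a\subseteq\Ball(c_a,1.415)$. Let $h_a$ be the point on the segment from $a$ to $c_a$ at distance $\min\{\delta_{\ell(a)},\|a-c_a\|\}$ from $a$.
\end{enumerate}
\textbf{Output} $(H,r)$ with $H=\{h_a\mid a\in A\}$, and accept $r$.
\end{algorithm}

\begin{theorem}
\label{the-cover}
For every nonempty finite $T\subset\mathbb R^D$ and every $K\geq1$, $\textsc{Cover}(T,K)$ returns a thick cover $(H,r)$ of $T$ with $|H|\leq K$ and $r\leq r^*(T,K)$. It runs in time $O\big(|T|^2(D+K^3\log|T|)\big)$.
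\end{theorem}

\subsection{The Local Search}

Until the final proof of Theorem~\ref{the-cover}, we consider one run of Algorithm~\ref{alg-test} with $r=1$.

\begin{lemma}
\label{lem-search}
Step~2 keeps $A$ separated and ends after $O(K^3)$ moves. If it does not reject, the final set $A$ has the following properties.
\begin{enumerate}
\item[(i)] Every $Q_a$ has diameter at most $2$.
\item[(ii)] Every $p\in T$ is within distance $2$ of an anchor.
\item[(iii)] If $\ell(a)=i\leq1$ and $p\in Q_a$, there is an anchor $b\neq a$ with $\|p-b\|\leq L_{i+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both moves preserve separation by the definition of $Q_a$. A split increases $|A|$ by one, so there are at most $K$ splits.

For $j\in\{0,1\}$, let $n_j$ be the number of anchors of level at most $j$. These are the anchors having another anchor within distance $L_{j+1}$. Consider a spread that replaces an anchor $a$ of level $i\leq1$ by $p$. The point $p$ is farther than $L_{i+1}$ from all remaining anchors. So for $j\leq i$, it is not counted in $n_j$, and it causes no other anchor to be newly counted in $n_j$. Since $a$ was counted in $n_i$, the value $n_i$ decreases, and $n_0$ does not increase. Thus $(n_0,n_1)$ decreases lexicographically, and at most $(K+1)^2$ spreads occur in a row.

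Property (i) holds because no split is available. If some $p$ were farther than $2$ from all anchors, then for any anchor $a$, both $p$ and $a$ would lie in $Q_a$. This contradicts (i), and so (ii) holds. Since no spread is available, $\lev_a(p)\leq\ell(a)$ for every $p\in Q_a$, which gives (iii).
\qed
\end{proof}

Step~3 uses two known results. By Jung's theorem~\cite{J01}, a set of diameter at most $2$ in $\mathbb R^D$ lies in a ball of radius $\sqrt2$. The algorithm of B\u{a}doiu and Clarkson~\cite{BC03} encloses $s$ points in a ball whose radius is at most $1+\xi$ times the minimum, in time $O(sD/\xi^2)$. With $\xi=1/2000$ we have $(1+\xi)\sqrt2<1.415$. Hence $c_a$ exists and can be found in time $O(|Q_a|D)$.

\begin{lemma}
\label{lem-step}
If $\ell(a)=i$ and $p\in Q_a$, then $\|p-h_a\|^2\leq X_i$, where $(X_0,X_1,X_2)=(3.818,\ 3.76,\ 1.93^2)$.
\end{lemma}
\begin{proof}
Let $\delta=\delta_i$ and $d=\|a-c_a\|$. If $d\leq\delta$, then $h_a=c_a$ and $\|p-h_a\|\leq1.415$. Otherwise $h_a=(1-t)a+tc_a$ with $t=\delta/d\in(0,1)$. Lemma~\ref{lem-search}(i) gives $\|p-a\|\leq2$, and so
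\begin{align*}
\|p-h_a\|^2&=(1-t)\|p-a\|^2+t\|p-c_a\|^2-t(1-t)d^2\\
&\leq4-\delta\Big(\frac{4-1.415^2}{d}+d\Big)+\delta^2\ \leq\ 4-2.826\,\delta+\delta^2.
\end{align*}
The last step uses the AM--GM inequality and $4-1.415^2>1.413^2$. For $i=0,1,2$, the right side equals $3.81784$, $3.759056$, and $3.724775$, respectively, and $1.93^2=3.7249$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{the-cover}}

The next lemma measures how well two distant points cover a ball together.

\begin{lemma}
\label{lem-two}
Suppose $\|p-u\|^2\leq X$, $\|p-v\|^2\leq Y$, and $\|u-v\|\geq w\geq0$. For $\lambda\in[0,1]$, put
\[
M=(1-\lambda)X+\lambda Y,\qquad R=M-\lambda(1-\lambda)w^2.
\]
Then $R\geq0$, and every $x\in\Ball(p,2)$ satisfies
\begin{equation}
(1-\lambda)\|x-u\|^2+\lambda\|x-v\|^2\leq4+M+4\sqrt R.\label{for-two}
\end{equation}
\end{lemma}
\begin{proof}
Let $g=(1-\lambda)u+\lambda v$ and $M'=(1-\lambda)\|p-u\|^2+\lambda\|p-v\|^2\leq M$. Then
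\[
\|p-g\|^2=M'-\lambda(1-\lambda)\|u-v\|^2\leq R.
\]
The left side of (\ref{for-two}) equals $\|x-p\|^2+M'+2\langle x-p,\,p-g\rangle$. The Cauchy--Schwarz inequality gives the claim.
\qed
\end{proof}

\begin{lemma}
\label{lem-main}
If Algorithm~\ref{alg-test} accepts, then $\dist(x,H)\leq3.93$ for all $p\in T$ and $x\in\Ball(p,2)$.
\end{lemma}
\begin{proof}
Suppose to the contrary that $\dist(x,H)>3.93$. Since $\|b-h_b\|\leq\delta_{\ell(b)}$, we have
\begin{equation}
\|x-b\|>3.93-\delta_{\ell(b)}\qquad\text{for every anchor }b.\label{for-far}
\end{equation}
By Lemma~\ref{lem-search}(ii), one of the following three cases occurs.

\smallskip
\textbf{Case 1: $p$ is within distance $2$ of two distinct anchors $a$ and $b$.} Let $i=\max\{\ell(a),\ell(b)\}$. By (\ref{for-sep}), Lemma~\ref{lem-two} applies with $u=a$, $v=b$, $X=Y=4$, $w=L_i$, and $\lambda=1/2$. As $\delta_0<\delta_1<\delta_2$, inequalities (\ref{for-two}) and (\ref{for-far}) give
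\[
(3.93-\delta_i)^2<8+4\sqrt R,\qquad R=4-L_i^2/4.
\]
This is false for each $i$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
$i$ & $R$ & $\sqrt R$ & $8+4\sqrt R$ & $(3.93-\delta_i)^2$\\
\hline
$0$ & $3$ & $<1.7321$ & $<14.9284$ & $14.930496$\\
$1$ & $2.8551$ & $<1.69$ & $<14.76$ & $14.760964$\\
$2$ & $2.7679$ & $<1.664$ & $<14.656$ & $14.661241$\\
\hline
\end{tabular}
\end{center}

\textbf{Case 2: $p\in Q_a$ and $\ell(a)=2$.} Lemma~\ref{lem-step} gives $\|x-h_a\|\leq2+1.93$, a contradiction.

\smallskip
\textbf{Case 3: $p\in Q_a$ and $\ell(a)=i\leq1$.} Lemma~\ref{lem-search}(iii) provides an anchor $b\neq a$ with $\|p-b\|\leq L_{i+1}$. We apply Lemma~\ref{lem-two} with $u=h_a$, $v=b$, $X=X_i$, $Y=L_{i+1}^2$, and $\lambda=1/5$. Since $\|h_a-b\|\geq\|a-b\|-\delta_i$, inequality (\ref{for-sep}) allows any $w\leq L_{\max\{i,\ell(b)\}}-\delta_i$. For any $0\leq\beta\leq3.93-\delta_{\ell(b)}$, the bound $\|x-h_a\|>3.93$ together with (\ref{for-two}) and (\ref{for-far}) gives
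\[
\tfrac45\cdot3.93^2+\tfrac15\beta^2<4+M+4\sqrt R.
\]
The table lists admissible $w$ and $\beta$ for all possible levels, and the inequality fails in every row:
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$\ell(a)$ & $\ell(b)$ & $w$ & $\beta$ & $M$ & $R$ & $\sqrt R$ & $4+M+4\sqrt R$ & $\frac45\cdot3.93^2+\frac15\beta^2$\\
\hline
$0$ & $0$ & $1.934$ & $3.864$ & $3.97032$ & $<3.372$ & $<1.837$ & $<15.319$ & $>15.342$\\
$0$ & $1,2$ & $2.074$ & $3.829$ & $3.97032$ & $<3.283$ & $<1.812$ & $<15.219$ & $>15.288$\\
$1$ & $0,1,2$ & $2.052$ & $3.829$ & $3.99368$ & $<3.320$ & $<1.823$ & $<15.286$ & $>15.288$\\
\hline
\end{tabular}
\end{center}
All three cases are impossible, which proves the lemma.
\qed
\end{proof}

\begin{proof}(\textbf{of Theorem~\ref{the-cover}})
The claim is clear if $T$ has at most $K$ distinct points. Otherwise the procedure returns $(H,t_i)$, where $t_i$ is accepted and $t_{i-1}$ is rejected. Acceptance gives $|H|\leq K$, and Lemma~\ref{lem-main} shows that $(H,t_i)$ is a thick cover.

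The rejection of $t_{i-1}$ gives $K+1$ points of $T$ with pairwise distances greater than $2t_{i-1}$; this is also true for $t_0=0$. By the definition of the values $t_j$, these distances are at least $2t_i$. In any cover of $T$ by $K$ balls, two of these points share a ball. Hence $t_i\leq r^*(T,K)$.

Computing and sorting the pairwise distances takes $O(|T|^2(D+\log|T|))$ time. To find a move, we compute the two nearest anchors of each point. A point with no anchor within distance $2$ gives a split at once. If there is no such point, the private sets are disjoint, and all moves can be checked in $O(|T|^2)$ time. By Lemma~\ref{lem-search}, one test thus takes $O(K^3|T|^2+|T|D)$ time. The binary search runs $O(\log|T|)$ tests.
\qed
\end{proof}

\section{Two Examples for the Limits of Sampling}
\label{sec-example}

We now consider arbitrary randomized algorithms with adaptive queries and unlimited computation. In Euclidean space, a query reads one entry of the input array. In a general metric on $n$ points, a query reads one distance, and the centers are chosen among the $n$ points. Both examples use the familiar device of hiding a few decisive points among many ordinary ones.

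\begin{theorem}
\label{the-lower}
Fix a positive multiple $k$ of $8$, $\epsilon_1=1/3$, and a rational $\epsilon_2\in(0,1]$. Let $n\to\infty$ with $z=\epsilon_2n/k$ an integer. Consider an algorithm that makes $o(n)$ queries and returns at most $3k/2$ centers.
\begin{enumerate}
\item[(i)] On some $(\epsilon_1,\epsilon_2)$-significant instance on the real line, its cost is below $3r_{opt}$ with probability at most $e^{-k/52}+o(1)$.
\item[(ii)] On some $(\epsilon_1,\epsilon_2)$-significant metric instance, its cost is below $4r_{opt}$ with probability at most $e^{-k/48}+o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For large $k$, the budget $3k/2$ includes the settings of both Theorem~\ref{the-1} and Theorem~\ref{the-2}. So neither theorem extends to general metrics, where the ratio $4$ of~\cite{DHY19} is optimal.
\end{remark}

\begin{proof}(\textbf{of Theorem~\ref{the-lower}})
In each part we start from a fixed base input and alter a uniformly random set $U$ of $O(k^2)$ of its $n-z$ inliers. Fix the coins of the algorithm, and let $H_0$ be its output on the base input, with the limits on queries and centers enforced. That run involves $o(n)$ input points, counting the returned ones in the metric case. With probability $1-o(1)$, $U$ avoids all of them, and the output on the altered input is again $H_0$. It suffices to bound the probability that the fixed set $H_0$ succeeds. Averaging over the coins and the random input then gives one hard instance.

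\smallskip
\textbf{(i)} Let $g=7k/8$. The base input has one outlier at each of $-20,-40,\dots,-20z$. Its other points are spread as evenly as possible over the $2g$ \emph{heavy} locations $20i\pm1$, $1\leq i\leq g$. Independently of $U$, choose a uniformly random set $I\subset\{1,\dots,g\}$ of size $k/8$. Take $|U|=4k|I|$, and move these points so that each location $20i\pm3$ with $i\in I$ receives $2k$ of them. For large $n$, every heavy location keeps at least $n/(3k)\geq2k$ points.

An interval of radius below $3$ contains at most one outlier. A solution of cost below $3$ therefore leaves at least $z-3k/2$ outliers uncovered, and so it must cover every inlier location. There are $2g+2|I|=2k$ such locations, at mutual distances at least $2$, which shows $r_{opt}\geq1$. The $k$ centers $20i$ for $i\notin I$ and $20i\pm2$ for $i\in I$ have cost $1$. Each of their clusters contains a heavy location, so $r_{opt}=1$ and the instance is significant.

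The locations $20i-3$ and $20i+3$ are at distance $6$. A cost below $3$ thus requires two centers in $(20i-6,20i+6)$ for every $i\in I$. These windows are disjoint, so $H_0$ has two centers in at most $3k/4=6g/7$ of them. It succeeds with probability at most $(6/7)^{k/8}\leq e^{-k/52}$.

\smallskip
\textbf{(ii)} The base input has $n-z$ inliers at mutual distance $2$, and $z$ outliers at distance $10$ from every other point. Give each inlier an independent uniform color from $\{1,\dots,k\}$. Take $|U|=k(2k+1)$, and recolor the points of $U$ so that they form one \emph{hub} and $2k$ \emph{leaves} of each color. Join every two inliers outside $U$ by an edge of length $2$. Join each hub to all other points of its color by edges of length $1$. The new metric is the shortest path distance in this graph, truncated at $10$. Distances between points outside $U$ do not change.

The hubs give a solution of cost $1$, which is optimal because distinct points are at distance at least $1$. With probability $1-o(1)$, every color has at least $n/(3k)$ points, and then the instance is significant. By the count of uncovered outliers in (i), a solution of cost below $4$ must cover a leaf of every color. A leaf is at distance at least $4$ from every point that does not have its color. So the solution must contain a point of every color.

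When $H_0$ avoids $U$, its points keep their initial colors. Let $Z$ be the number of colors absent from $H_0$ in the initial coloring. Then $\mathbf E[Z]\geq k(1-1/k)^{3k/2}\geq k/8$. The variable $Z$ depends on at most $3k/2$ independent colors, and changing one of them changes $Z$ by at most $1$. The bounded differences inequality~\cite{BLM13} gives
\[
\Pr[Z=0]\leq\exp\Big(-\frac{2(k/8)^2}{3k/2}\Big)=e^{-k/48},
\]
which completes the proof.
\qed
\end{proof}

\section{Future Work}

The main open question is the best polynomial time ratio for significant Euclidean instances, which lies between $3$ and $3.93$. Tuning our constants cannot go below $\sqrt6+\sqrt2$, because Lemma~\ref{lem-two} is exact when a point and two anchors form an equilateral triangle. Another question is whether Theorem~\ref{the-2} can be achieved in time polynomial in $1/(1-\epsilon_2/\epsilon_1)$ as well.

\end{document}
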